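# Stationary Maximum Causal Entropy Inverse Reinforcement Learning with Unequal Discount Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*— Maximum discounted causal entropy inverse reinforcement learning discounts entropy by a factor $\beta$ and reward features by a factor $\gamma$, but its stationary policies and algorithms were derived under the assumption that $\beta=\gamma$. We determine how far this assumption can be relaxed while keeping policies stationary. For the best stationary policy, it cannot be relaxed at all: for every fixed $\beta\ne\gamma$, the optimal entropy is NP-hard to approximate within a factor nearly linear in the number of states. For a stationary policy that is consistent under re-planning, there is a sharp phase transition. Let $\kappa$ be the difference between the effective horizons $1/(1-\beta)$ and $1/(1-\gamma)$, multiplied by the logarithm of the number of actions. For each ratio $\beta/\gamma\neq1$ and each number of actions, $\kappa$ has a critical value between $1/3$ and $60$. Below it, the consistent policy is always unique and an extension of soft value iteration finds it at a geometric rate. Above it, uniqueness fails and finding a consistent policy is PPAD-complete, even to constant accuracy. The two horizons may therefore differ by only a bounded number of time steps, however long they are. For $\kappa\le1/20$ and $\gamma\ge1/2$, we also prove that the usual parameter update solves the inverse problem.**

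## I. Introduction

Maximum causal entropy inverse reinforcement learning (IRL) explains demonstrations in a Markov decision process (MDP) by the most uncertain policy that reproduces their feature expectations [1]. Bloem and Bambos carried this principle to the infinite time horizon with the maximum discounted causal entropy (MDCE) IRL problem [2] (see also [3]). That problem has two discount factors. The factor $\gamma$ describes how the expert values future rewards, and the factor $\beta$ describes how the analyst values future uncertainty. When they differ, the solution is generally non-stationary. Bloem and Bambos therefore set $\beta=\gamma$ in their algorithms, while remarking that this is often unmotivated and is a weakness of the method. The question left open is whether stationary policies and efficient algorithms survive without it.

Criteria that mix discount factors have been studied without entropy, where they also have non-stationary optima and raise difficulties for stationary policies [4], [5]. Following Strotz [6], one can instead ask for a policy that its user never wishes to revise. With entropy regularization, such equilibrium policies exist [7], [8]. The closest work is that of Cao and Wang [8], who allow a separate discount function for entropy. They prove uniqueness and convergence of policy iteration when discounting is strong relative to the entropy weight, and they give an example in which policy iteration cycles. The formal limit $\beta=0$ of our equations is the Boltzmann operator, which can have several fixed points [9]. Equilibria are known to be hard to compute when discounting varies with calendar time [10] and in stochastic games with several players [11]. As far as we know, no published result locates the boundary of tractability for the discount factors $\beta$ and $\gamma$.

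In this paper, we answer the question for both standard meanings of a stationary solution. Optimizing over stationary policies is intractable for every $\beta\ne\gamma$ (Theorem 1). For equilibrium policies, our main result (Theorem 3) shows that uniqueness, geometric convergence of value iteration, and polynomial-time solvability all end at the same threshold, unless every problem in PPAD is solvable in polynomial time. It also locates this threshold within absolute constants. For long horizons, the tolerable mismatch $|\beta-\gamma|$ is of order $(1-\gamma)^2$ divided by the logarithm of the number of actions. For example, $\gamma=0.999$ and $\beta=0.9989$ already give a PPAD-complete problem with two actions. The positive results do not restrict the size of the rewards. The agreement of a uniqueness threshold with a computational one is modeled on the results of Weitz and Sly for the hard-core model [12], [13], although the proofs are different.

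Section II contains definitions. Section III treats optimization over stationary policies. In Section IV, we define consistent soft Bellman policies and state the main theorem. We analyze algorithms in Section V, prove hardness in Section VI, and conclude in Section VII.

## II. Preliminary Definitions and Assumptions

### A. Markov Decision Processes

An MDP has a finite state set $\mathcal S$, an action set $\mathcal A=\{1,\dots,m\}$ with $m\ge2$, an initial distribution $P_0$, transition probabilities $P$, and a reward $R(s,a)$. The random states and actions are $S_t$ and $A_t$. For a function $w$ on $\mathcal S$, we write $Pw(s,a)=\sum_{s'}P(s'|s,a)w(s')$, and $w(\nu)$ is the mean of $w$ under a distribution $\nu$.

A *sink* is a state whose actions all return to it. A policy is *positive* if it gives every action positive probability. Logarithms are natural, $H$ is Shannon entropy, $H_2$ is binary entropy, and $\operatorname{softmax}$ is the logarithm of a sum of exponentials.

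### B. Feature Expectation Matching and Discounted Causal Entropy

Let $\beta,\gamma\in(0,1)$ and $f:\mathcal S\times\mathcal A\to\mathbf R^K$. For a stationary policy $\pi$, define
$$\bar f_\pi=\mathbf E\sum_{t\ge0}\gamma^tf(S_t,A_t),\qquad H^\beta(\pi)=\mathbf E\sum_{t\ge0}-\beta^t\log\pi(A_t|S_t).$$
The demonstrations enter through a given vector $\hat f$. The feature expectation matching (FEM) constraint is $\bar f_\pi=\hat f$. *Slater's condition* holds if some positive stationary policy satisfies it. Any linear equation in the occupancies $\sum_t\gamma^t\mathbf{Prob}(S_t=s,A_t=a)$ can be imposed with one feature.

### C. The Horizon Gap

We write
$$\delta=\beta-\gamma,\qquad \tau_\beta=\frac1{1-\beta},\qquad \tau_\gamma=\frac1{1-\gamma},\qquad \bar h=\tau_\beta\log m.$$
The *horizon gap* is
$$\kappa=|\tau_\beta-\tau_\gamma|\log m,\qquad\text{so that}\qquad |\delta|\bar h=\kappa(1-\gamma).\tag{1}$$
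If the ratio $\beta/\gamma\ne1$ is fixed, then $\kappa$ increases continuously from $0$ to $\infty$ as the larger discount factor increases from $0$ to $1$.

### D. Computational Complexity

In complexity statements, $m$ and the rational numbers $\beta,\gamma$ are fixed constants. All other data are rational inputs. We use two known results.

*Fact 1 ([14]):* For every $\epsilon>0$, it is NP-hard to approximate the size of a largest independent set of an $n$-vertex graph within a factor $n^{1-\epsilon}$.

*Fact 2 ([15], Theorem 2.1):* The following problem, Pure-Circuit, is PPAD-complete. We are given nodes and gates, with each node the output of exactly one gate. We must assign values in $\{0,1,\bot\}$ to the nodes so that every gate is satisfied:

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

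## III. Stationary Maximum Discounted Causal Entropy Inverse Reinforcement Learning Problem

The direct way to obtain a stationary policy is to restrict the problem of [2]:
$$\underset{\pi\text{ stationary}}{\text{maximize}}\ \ H^\beta(\pi)\qquad\text{subject to}\qquad\bar f_\pi=\hat f.\tag{2}$$
When $\beta=\gamma$, this is a convex problem in the occupancies. Any mismatch makes it intractable.

*Theorem 1:* Fix $\beta\ne\gamma$ and $\epsilon>0$. It is NP-hard to approximate the optimal value of (2) within a factor $|\mathcal S|^{1-\epsilon}$, even when $m=2$ and Slater's condition holds.

*Proof:* Take a graph with $n$ vertices whose largest independent set has size $I^\star$. For each vertex $i$, create two *control* states $s_i,s_i'$ and an *output* state $o_i$. Action 1 at $s_i$ leads to $o_i$. Every other action at these three states leads to a common sink.

Add a deterministic chain of $k$ states. It leads to a uniformly random control state if $\gamma>\beta$, and to a uniformly random output state if $\beta>\gamma$. With probability $((\beta+\gamma)/2)^k$, the process starts uniformly in the group that the chain does not lead to. Otherwise it starts at the head of the chain.

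For $\sigma\in\{\beta,\gamma\}$, let $w_\sigma$ be the $\sigma$-discounted occupancy of each control state. Let $w'_\sigma$ be that of each output state $o_i$, not counting arrivals from $s_i$. These numbers do not depend on the policy. In both cases, $w'_\gamma/w_\gamma$ and $w_\beta/w'_\beta$ decay geometrically in $k$. Choose $k=O(\log n)$ so that
$$\iota\triangleq\frac{w'_\gamma}{\gamma w_\gamma}\le n^{-3},\qquad w_\beta\le n^{-3}w'_\beta .$$

Let $p_i,p_i',q_i$ be the probabilities of action 1 at $s_i,s_i',o_i$. The corresponding occupancies are $w_\gamma p_i$, $w_\gamma p'_i$ and $\gamma w_\gamma(p_i+\iota)q_i$. Features can therefore impose
$$(p_i+\iota)q_i=n^{-3},\qquad np_i-\sum_{j\sim i}(1-p_j)+\tfrac12=(n+1)p_i',$$
where $j\sim i$ denotes adjacency. With further features, impose $\pi(1|s)=p_*$ on the chain and the sink. Here $p_*>0$ is inverse polynomial in $n$ and satisfies $\tau_\beta H_2(p_*)\le w'_\beta/n$. Setting every $p_i=1/2$ gives a positive feasible policy.

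Given an independent set, put $p_i=2n^{-3}-\iota$ on it and $p_i=1$ elsewhere. This extends to a feasible policy with $q_i=1/2$ on the set. The optimal value is thus at least $w'_\beta I^\star\log2$.

Conversely, take a feasible policy. If $p_i<1/(4n)$, then every neighbor $j$ of $i$ has $p_j>1/4$. Such vertices $i$ therefore form an independent set. Every other vertex has $q_i\le4/n^2$. For large $n$,
$$H^\beta(\pi)\le w'_\beta\Big(I^\star\log2+nH_2(4/n^2)+\frac1n\Big)+3nw_\beta\log2\le w'_\beta(I^\star+1)\log2 .$$
Since $|\mathcal S|=3n+O(\log n)$, Fact 1 completes the proof. ■

## IV. Consistent Soft Bellman Policies

The Lagrangian of the MDCE IRL problem adds $\beta$-discounted entropy to the $\gamma$-discounted reward $R=\theta^\top f$. For a stationary $\pi$, let $u^\pi(s)$ be the expected discounted reward from $s$, and let $h^\pi(s)$ be the discounted entropy from $s$. Define
$$Q^\pi=R+P(\gamma u^\pi+\beta h^\pi),\qquad \Phi_R(\pi)(a|s)=\frac{\exp Q^\pi(s,a)}{\sum_{a'}\exp Q^\pi(s,a')}.\tag{3}$$
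The distribution $\Phi_R(\pi)(\cdot|s)$ maximizes the Lagrangian over the present decision, given that $\pi$ is used afterward.

We call $\pi$ a *consistent soft Bellman policy* for $R$ if $\pi=\Phi_R(\pi)$. We call it *$\epsilon$-consistent* if $\|\pi-\Phi_R(\pi)\|_\infty\le\epsilon$. This is the regularized equilibrium of [7], [8] for the MDCE objective. In particular, from any state distribution, no revision of the present decision can increase the entropy while preserving the feature expectations.

For a consistent policy, $v=u^\pi+h^\pi$ satisfies
$$v(s)=\operatorname*{softmax}_aQ^\pi(s,a),\qquad Q^\pi=(R+\delta Ph^\pi)+\gamma Pv.\tag{4}$$
When $\beta=\gamma$, we recover the stationary soft Bellman policies of [2]. The inverse problem remains solvable for all discount factors.

*Theorem 2:* Under Slater's condition, there are $\hat\theta\in\mathbf R^K$ and a consistent policy for $\hat\theta^\top f$ that satisfies the FEM constraint.

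*Proof:* A positive policy has positive occupancy at every reachable state-action pair. Hence $\hat f$ is in the relative interior of the polytope of feature expectations. Let $L$ be the linear space parallel to this polytope. The polytope contains a ball of some radius $r>0$ around $\hat f$ in $\hat f+L$.

By (4), a consistent $\pi$ is an ordinary soft Bellman policy for $R+\delta Ph^\pi$. It therefore maximizes the $\gamma$-discounted sum of that reward and entropy. So it is optimal for $R$ alone up to an error $C=\tau_\gamma(|\delta|\bar h+\log m)$. For $\theta\in L$, this gives
$$\theta^\top(\bar f_\pi-\hat f)\ge r\|\theta\|_2-C.\tag{5}$$

Let $\operatorname{proj}$ be the projection onto a centered ball in $L$ of radius greater than $C/r$. By Brouwer's theorem, the map
$$(\theta,\pi)\mapsto\big(\operatorname{proj}(\theta+\hat f-\bar f_\pi),\ \Phi_{\theta^\top f}(\pi)\big)$$
has a fixed point. If its $\theta$ were on the boundary of the ball, then $\hat f-\bar f_\pi$ would be a nonnegative multiple of $\theta$, contrary to (5). Thus $\theta$ is interior and $\bar f_\pi=\hat f$. ■

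To compute consistent policies, we keep separate reward and entropy values. For $X=(u,h)$, let $\pi_X(a|s)\propto\exp\big(R+P(\gamma u+\beta h)\big)(s,a)$, and define
$$TX(s)=\sum_a\pi_X(a|s)\begin{pmatrix}R(s,a)+\gamma Pu(s,a)\\-\log\pi_X(a|s)+\beta Ph(s,a)\end{pmatrix}.\tag{6}$$
The operator $T$ preserves the convex set $\mathcal X=\mathbf R^{\mathcal S}\times[0,\bar h]^{\mathcal S}$. Its fixed points are exactly the pairs $(u^\pi,h^\pi)$ with $\pi$ consistent. We can now state the main result.

*Theorem 3:* For each $m\ge2$ and each ratio $\beta/\gamma\ne1$, there is a number $\kappa_c\in[1/3,60]$ with the following properties for all rational $\beta,\gamma\in(0,1)$ in that ratio.

(a) If $\kappa<\kappa_c$, every MDP has exactly one consistent policy. Iterating $T$ converges to its values at a geometric rate that depends only on $\beta,\gamma,m$. An $\epsilon$-consistent policy can be found in time polynomial in the input size and $\log(1/\epsilon)$.

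(b) If $\kappa>\kappa_c$, some MDP has several consistent policies. There is a constant $\epsilon>0$ for which finding an $\epsilon$-consistent policy is PPAD-complete, even with rewards bounded by a constant.

(c) If $\kappa>\kappa_c$, there is a constant $\epsilon>0$ for which it is PPAD-hard to find $\theta$ and an $\epsilon$-consistent policy $\pi$ for $\theta^\top f$ with $|\bar f_\pi-\hat f|\le\epsilon$, even when $K=1$ and Slater's condition holds.

The proof occupies Sections V-A and VI.

## V. Algorithms

We keep the outer loop of [2] and change only the policy derivation step.

**Require:** MDP without reward, $f$, $\hat f$, initial guess $\theta_0$, step size $\alpha$, iteration count $N$
1: **for** $n=0$ to $N$ **do**
2:  Derive the consistent policy $\pi_{\theta_n}$ for $\theta_n^\top f$ by iterating $T$
3:  Compute $\bar f_{\pi_{\theta_n}}$
4:  $\theta_{n+1}=\theta_n+\alpha(\hat f-\bar f_{\pi_{\theta_n}})$
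5: **end for**
6: **return** $\theta_N$ and $\pi_{\theta_N}$

### A. Consistent Policy Derivation

The operator $T$ need not be a contraction in the maximum norm, so we study the derivatives of its powers.

*Lemma 1:* Let $z(s,a)=-\log\pi_X(a|s)+\beta Ph(s,a)-(TX)_2(s)$. The derivative of $TX(s)$ in the direction $\dot X$ is
$$\sum_a\pi_X(a|s)\,B(z(s,a))\,P\dot X(s,a),\qquad B(z)=\begin{pmatrix}\gamma(1-z)&-\beta z\\ \gamma z&\beta(1+z)\end{pmatrix}.$$

*Proof:* Put $\dot Q=P(\gamma\dot u+\beta\dot h)$. Then $\dot\pi_X=\pi_X(\dot Q-\sum_a\pi_X\dot Q)$. The second component of (6) therefore has derivative $\sum_a\pi_X(\beta P\dot h+z\dot Q)$. The two components add up to a softmax, whose derivative is $\sum_a\pi_X\dot Q$. Subtracting gives the first component. ■

A *trial* of length $n$ consists of any finite MDP with $m$ actions, an initial state, positive decision rules $\pi_0,\dots,\pi_{n-1}$, and a terminal function $h_n:\mathcal S\to[0,\bar h]$. Rewards play no role. For $t<n$, define
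$$h_t(s)=\sum_a\pi_t(a|s)\big(-\log\pi_t(a|s)+\beta Ph_{t+1}(s,a)\big),$$
$$z_t=-\log\pi_t(A_t|S_t)+\beta Ph_{t+1}(S_t,A_t)-h_t(S_t).$$
Let $\mathbf E_t$ condition on $S_0,A_0,\dots,S_t$, so that $\mathbf E_tz_t=0$. The first $t$ steps of a trial form a trial. Given the history, so do the remaining $n-t$ steps.

Let $\Pi_t=B(z_0)\cdots B(z_{t-1})$, and write its first row as $(g_t,\ g_t+c_t)$. Then $g_0=1$, $c_0=-1$, and
$$g_{t+1}=\gamma(g_t+z_tc_t),\qquad c_{t+1}=\beta c_t+\frac\delta\gamma g_{t+1}.\tag{7}$$
The threshold is determined by the *susceptibility*
$$\chi(\beta,\gamma)=\sup_{\text{trials}}\ \sum_{t=0}^n\mathbf E|g_t|,$$
where the supremum includes all lengths. It measures how strongly a present reward value can respond to small changes in all later ones. For matrices, $\|\cdot\|$ denotes the largest absolute row sum.

*Lemma 2:* The following are equivalent:

(i) $\chi<\infty$;

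(ii) $\sum_t(\mathbf E|g_t|)^2$ is bounded over all trials;

(iii) there are $C$ and $\rho<1$ such that $\mathbf E\|\Pi_n\|\le C\rho^n$ in all trials.

*Proof:* Clearly (iii) implies (i), and (i) implies (ii). For the remaining implication, we adapt an argument of Datko [16].

Let $r_t\le2|g_t|+|c_t|$ be the $\ell^1$ norm of the first row of $\Pi_t$. By (ii), the second equation in (7), and Young's convolution inequality, $\sum_t(\mathbf Er_t)^2\le C_1$ in all trials.

Let $J_n$ be the supremum of $\mathbf E\|\Pi_n\|$ over trials. Let $J_n^{(1)},J_n^{(2)}$ be the corresponding suprema for the $\ell^1$ norms of the two rows. Since $(1,1)B(z)=(\gamma,\beta)$, the rows of $\Pi_n$ add up to $(\gamma,\beta)B(z_1)\cdots B(z_{n-1})$. Hence
$$J_n^{(2)}\le J_n^{(1)}+\gamma J_{n-1}^{(1)}+\beta J_{n-1}^{(2)}.\tag{8}$$
The sequence $J_n^{(1)}$ is bounded, so (8) gives $J_n\le C_2$ for all $n$.

Conditioning at time $t$ now gives $\mathbf Er_n\le C_2\mathbf Er_t$. Squaring and summing over $t$ yields $(n+1)(\mathbf Er_n)^2\le C_1C_2^2$. Thus $J_n^{(1)}\to0$, and then $J_n\to0$ by (8). Conditioning also gives $J_{n+k}\le J_nJ_k$, so the decay is geometric. ■

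*Theorem 4:* If $\chi<\infty$, then the conclusions of Theorem 3(a) hold.

*Proof:* For $X=(u,h)\in\mathcal X$, consider the trial from $s$ with $\pi_t=\pi_{T^{n-1-t}X}$ and $h_n=h$. By Lemma 1 and the chain rule, the derivative of $T^nX(s)$ is $\mathbf E[\Pi_n\dot X(S_n)]$. Integrating along segments and using Lemma 2, we obtain
$$\|T^nX-T^nY\|_\infty\le C\rho^n\|X-Y\|_\infty\qquad(X,Y\in\mathcal X).$$
A power of $T$ is therefore a contraction, which gives uniqueness and geometric convergence.

If every iterate is rounded within $\mathcal X$ with error at most $\epsilon'$, the accumulated error is at most $C\epsilon'/(1-\rho)$. The map $X\mapsto\pi_X$ is Lipschitz. The map $\Phi_R$ is Hölder continuous with exponent $1/2$ and constant $O(1+\|R\|_\infty)$. Hence $O(\log((2+\|R\|_\infty)/\epsilon))$ iterations at polynomial precision suffice. ■

To find where $\chi$ is finite, we use the fact that a single $z_t$ can be of order $\bar h$, but a whole effective horizon contributes only $O(\bar h^2)$ to the sum of squares.

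*Lemma 3:* In every trial, for $\beta^2\le\sigma<1$,
$$\mathbf E_t\sum_{j=t}^{n-1}\sigma^{j-t}z_j^2\le4\bar h^2\,\frac{1-\beta^2}{1-\sigma}.$$

*Proof:* We may take $t=0$. The function $\log^2$ is concave on $[3,\infty)$. For a positive distribution $p$ on $\mathcal A$, Jensen's inequality gives
$$\sum_ap_a\log^2(1/p_a)\le\sum_ap_a\log^2(2+1/p_a)\le\log^2(m+2)\le4\log^2m.$$
So $Y=\beta^nh_n(S_n)-\sum_{j<n}\beta^j\log\pi_j(A_j|S_j)$ has $L^2$ norm at most $2\bar h$.

Revealing $A_j$ changes the conditional expectation of $Y$ by $\beta^jz_j$. Orthogonality of martingale increments proves the case $\sigma=\beta^2$. The general case follows by applying this at each time $i$ and using
$$\sigma^j=\beta^{2j}+(\sigma-\beta^2)\sum_{i=1}^j\sigma^{i-1}\beta^{2(j-i)}.\qquad■$$

*Theorem 5:* If $\kappa\le1/3$, then $\chi<\infty$.

*Proof:* Fix a trial. Put $y_t=g_t/\gamma$ and
$$\|y\|^2=\sum_{t=1}^n\mathbf Ey_t^2,\qquad\|c\|^2=\sum_{t=0}^n\mathbf Ec_t^2,\qquad Z=\sum_{t<n}\mathbf E[c_t^2z_t^2].$$
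From (7) and $\mathbf E_tz_t=0$,
$$(1-\gamma^2)\|y\|^2\le1+Z,\qquad\|c\|\le\tau_\beta(1+|\delta|\,\|y\|).\tag{9}$$

Let $W_t=\mathbf E_t\sum_{j=t}^{n-1}\beta^{2(j-t)}z_j^2$. Lemma 3 gives $0\le W_t\le4\bar h^2$. Also $W_n=0$ and $\mathbf E_tz_t^2=W_t-\beta^2\mathbf E_tW_{t+1}$. Summation by parts gives
$$Z=W_0+\sum_{t=1}^{n-1}\mathbf E\big[W_t(c_t^2-\beta^2c_{t-1}^2)\big].$$
By (7), $c_t^2-\beta^2c_{t-1}^2=\delta y_t(c_t+\beta c_{t-1})$. The Cauchy–Schwarz inequality then yields
$$Z\le4\bar h^2\big(1+(1+\beta)|\delta|\,\|y\|\,\|c\|\big).$$

Combined with (9), this is a quadratic inequality for $\|y\|$. It bounds $\|y\|$ uniformly over trials provided that $4\bar h^2\delta^2(1+\beta)\tau_\beta<1-\gamma^2$. By (1), this condition is
$$4\kappa^2\,\frac{2\tau_\beta-1}{2\tau_\gamma-1}<1.$$
The fraction is at most $1+2\kappa/\log2<2$, and $4\kappa^2\le4/9$. So the condition holds, and Lemma 2(ii) applies. ■

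### B. Parameter Updates

When $\beta\ne\gamma$, the duality argument of [2] no longer justifies step 4. The update nevertheless converges for a horizon gap of the same order as the threshold. Let $f_{\max}>0$ bound $\|f(s,a)\|_2$.

*Theorem 6:* Suppose that $\gamma\ge1/2$, $\kappa\le1/20$, and Slater's condition holds. Then all consistent policies that satisfy the FEM constraint, for any $\theta$, agree on reachable states. With exact steps 2 and 3 and with $\alpha=(1-\gamma)^2/(2f_{\max}^2)$, the algorithm satisfies
$$\|\bar f_{\pi_{\theta_N}}-\hat f\|_2\le\frac{\|\theta_0-\hat\theta\|_2}{\alpha\sqrt{N+1}}$$
for every $\hat\theta$ provided by Theorem 2.

*Proof:* By Theorems 4 and 5, $\pi_\theta$ is unique, and the derivative of $T$ at its fixed point has spectral radius below one. The implicit function theorem shows that $\pi_\theta$ and $F(\theta)=\bar f_{\pi_\theta}$ are smooth. Dots denote derivatives in a direction $\dot\theta$. Let $\xi=\dot\pi_\theta/\pi_\theta$, and use the inner product
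$$\langle\phi,\psi\rangle=\mathbf E\sum_t\gamma^t\phi(S_t,A_t)\psi(S_t,A_t)$$
under $\pi_\theta$. Jensen's inequality gives $\gamma\|Pw\|^2\le\|w\|^2$ for every function $w$ on $\mathcal S$.

For a reward $\phi$, let $Q_\phi=\phi+\gamma PV_\phi$ and $V_\phi$ be its ordinary values under $\pi_\theta$. Let $\operatorname{Adv}\phi=Q_\phi-V_\phi$. Convexity of the square gives $Q_\phi^2\le\tau_\gamma\phi^2+\gamma(PV_\phi)^2$, so
$$\|\operatorname{Adv}\phi\|^2=\|Q_\phi\|^2-\|V_\phi\|^2\le\tau_\gamma\|\phi\|^2.\tag{10}$$
The policy gradient formula [17] states that $\dot F_k=\langle\xi,\operatorname{Adv}f_k\rangle$. Hence $\|\dot F\|_2\le\tau_\gamma f_{\max}\|\xi\|$.

Differentiating (4) gives $\xi=\operatorname{Adv}(\dot R+\delta P\dot h)$. Therefore
$$\dot\theta^\top\dot F=\|\xi\|^2-\delta\langle\xi,\operatorname{Adv}P\dot h\rangle.\tag{11}$$
Differentiating the equation for $h$ gives $\dot h(S_t)=\mathbf E_t\sum_{j\ge0}\beta^jz_{t+j}\xi_{t+j}$, where $\xi_t=\xi(S_t,A_t)$.

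Our hypotheses imply $|\delta|\le0.073(1-\gamma)$ and $\sqrt\gamma-\gamma\ge0.414(1-\gamma)$. Consequently,
$$\sqrt\gamma-\beta\ge(1-\gamma)/3,\qquad1-\beta^2\le2.15(1-\gamma).$$
Put $\sigma=\beta/\sqrt\gamma\in[\beta^2,1)$, so that $\beta^2/\sigma=\sigma\gamma$. Using $\pi_\theta$ at every step and its entropy value as the terminal function gives trials of every length. Lemma 3 and the Cauchy–Schwarz inequality thus yield
$$\dot h(S_t)^2\le4\bar h^2\frac{1-\beta^2}{1-\sigma}\ \mathbf E_t\sum_{j\ge0}(\sigma\gamma)^j\xi_{t+j}^2 .$$
Multiply by $\gamma^t$, take expectations, and sum over $t$. With (10) and (1), this gives
$$\delta^2\|\operatorname{Adv}P\dot h\|^2\le\frac{4\kappa^2(1-\gamma)(1-\beta^2)}{(\sqrt\gamma-\beta)^2}\|\xi\|^2\le\tfrac14\|\xi\|^2.$$
By (11), $\dot\theta^\top\dot F\ge\frac12\|\xi\|^2\ge\alpha\|\dot F\|_2^2$.

Integrate along the segment from $\theta'$ to $\theta$. If $F(\theta)=F(\theta')$, then $\xi$ vanishes on reachable states along the segment, which proves the first claim. In general, Jensen's inequality gives
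$$(\theta-\theta')^\top(F(\theta)-F(\theta'))\ge\alpha\|F(\theta)-F(\theta')\|_2^2.$$
The update in step 4 is therefore nonexpansive, so $\|F(\theta_n)-\hat f\|_2=\|\theta_{n+1}-\theta_n\|_2/\alpha$ is nonincreasing. Moreover,
$$\|\theta_{n+1}-\hat\theta\|_2^2\le\|\theta_n-\hat\theta\|_2^2-\alpha^2\|F(\theta_n)-\hat f\|_2^2.$$
Summing over $n$ completes the proof. ■

## VI. Computational Hardness

### A. Existence and Location of the Threshold

*Lemma 4:* For $0<\lambda<1$, we have $\chi(\lambda\beta,\lambda\gamma)\le\chi(\beta,\gamma)$.

*Proof:* Take a trial for $(\lambda\beta,\lambda\gamma)$. Divert every transition with probability $1-\lambda$ to a new sink, which has the uniform policy and terminal value zero. Regard the result as a trial for $(\beta,\gamma)$.

By backward induction, each $h_t$ changes on the old states only by a constant. Each $z_t$ is therefore unchanged there. A path avoids the sink for $t$ steps with probability $\lambda^t$, and on that event $\Pi_t$ is multiplied by $\lambda^{-t}$. Thus no $\mathbf E|g_t|$ decreases. ■

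*Theorem 7:* If $\kappa\ge60$, then $\chi=\infty$.

*Proof:* Consider an MDP with one sink and a distribution $\nu$ on the other states. Outside the sink, each action either *stays*, leading to $\nu$, or *exits*, leading to the sink. A positive stationary policy $\pi$, with $h_n=h^\pi$, gives trials of every length.

Start from $\nu$, and let $\mu=\mathbf{Prob}(\text{stay})$ and $\zeta=\mathbf E[z_0\mathbf 1_{\text{stay}}]$. Then $\mathbf E[\Pi_n\mathbf 1_{\text{no exit}}]=\bar B^n$, where $\bar B=\mu B(\zeta/\mu)$. This matrix has determinant $\beta\gamma\mu^2$ and trace $(\beta+\gamma)\mu+\delta\zeta$. It has an eigenvalue above one if
$$\delta\zeta>(1-\beta\mu)(1-\gamma\mu).\tag{12}$$
By Lemma 2, it suffices to achieve (12). Write $\tau=\tau_\beta$.

*Case $\gamma>\beta$.* Use one non-sink state $s$. Action 1 stays and has probability $\mu$. The other actions exit, are equally likely, and have total probability $p=1-\mu$. Choose $p/\mu=1/(8\tau)$, and use the uniform policy at the sink. Then
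$$1-\beta\mu=\frac{9\mu}{8\tau},\qquad1-\gamma\mu=\mu\Big(\frac9{8\tau}-|\delta|\Big),\qquad\zeta=-p\mu\Delta,$$
where
$$\Delta=z_{\rm exit}-z_{\rm stay}=\log\big(8\tau(m-1)\big)+\beta\,\frac{\log m-H(\pi(\cdot|s))}{1-\beta\mu}.$$
Since $p\le1/9$, we have $H(\pi(\cdot|s))\le0.35+\frac19\log(m-1)\le0.51\log m$. Using $\beta\tau=\tau-1$, we get
$$\Delta\ge\log(4m)+0.43(\tau-1)\log m\ge\tfrac98+0.43\,\tau\log m.$$
Condition (12) reads $|\delta|\tau(\Delta+9)>81/8$, and $|\delta|\tau=(\tau_\gamma-\tau)/\tau_\gamma$. It therefore holds whenever $0.43\kappa>81/8$.

*Case $\beta>\gamma$.* Let $\nu$ be uniform on two states. At the first, all actions stay and are equally likely. At the second, action 1 exits and has probability $p=1/(2\tau)$, while the other actions stay and are equally likely. Choose the policy at the sink so that $h^\pi(\text{sink})\le0.6\log m$.

Now $\mu=1-1/(4\tau)$, so $1-\beta\mu\le\frac54(1-\beta)$ and $1-\gamma\mu\le\frac54(1-\gamma)$. From $h^\pi(\nu)\ge\frac12\log m+\beta\mu h^\pi(\nu)$, we get $h^\pi(\nu)\ge0.4\bar h$. At the second state,
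$$\Delta=z_{\rm stay}-z_{\rm exit}\ge\log\frac m{4\tau}+0.4(\tau-1)\log m-0.6\log m=0.4\bar h-\log(4\tau).$$
Since $\bar h\ge\kappa\ge60$, we have $\log(4\tau)\le\log(6\bar h)\le0.1\bar h$. Hence $\zeta=\frac12p(1-p)\Delta\ge\frac3{80}\log m$. It follows that $\delta\zeta\ge\frac3{80}\kappa(1-\beta)(1-\gamma)$. This proves (12), because $\frac3{80}\kappa>\frac{25}{16}$. ■

Fix the ratio $\beta/\gamma\neq1$, and let $\kappa_c$ be the supremum of the values of $\kappa$ at which $\chi<\infty$. Theorems 5 and 7 give $\kappa_c\in[1/3,60]$. Lemma 4 and Theorem 4 then prove Theorem 3(a).

For the rest of this section, suppose that $\kappa>\kappa_c$. Fix a rational $\lambda<1$ with $\chi(\lambda\beta,\lambda\gamma)=\infty$.

### B. Gadgets

We now turn unbounded susceptibility into computation. A *gadget* is a finite set of states with rational rewards and transition probabilities. Its transitions may also lead to two input terminals $e^+,e^-$, and it is acyclic apart from sinks. It has two outputs $o^+,o^-$, which are rational distributions on its states and terminals.

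At a sink, the policy does not depend on $X$, and $X=TX$ determines a constant value. Given arbitrary $X(e^\pm)\in\mathbf R^2$, the equation $X=TX$ thus determines all values in the gadget. The gadget *realizes* $\phi:\mathbf R\to\mathbf R$ if, for all terminal values,
$$u(o^+)-u(o^-)=\phi(x),\qquad\text{where }x=u(e^+)-u(e^-).$$
Representing signals by differences is a standard device; a related offset construction is applied to MDPs in [18].

Let $\mathcal F$ be the set of realizable functions. It is closed under composition, by substituting the outputs of one gadget for the terminals of another. It is also closed under rational linear combinations whose coefficients have absolute sum at most one. To see this, mix the outputs, exchange $o^+$ and $o^-$ for negative coefficients, and put any remaining weight on $e^+$ in both outputs.

Let $\Gamma=\operatorname{diag}(\gamma,\beta)$. The next fact is immediate from (6).

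*Fact 3:* If $PX(s,a)$ changes by the same vector $w$ for every $a$, then $\pi_X(\cdot|s)$ is unchanged and $TX(s)$ changes by $\Gamma w$.

A realized function must not depend on the entropy values of the terminals. The mismatch itself lets us filter these out. A *delay* to a distribution is a state with zero rewards whose actions all lead to that distribution. Let $d^\pm$ be delays to $e^\pm$, and define the distributions
$$\nu^\pm=\frac{d^\pm+\beta e^\mp}{1+\beta},\qquad\nu^0=\frac{\nu^++\nu^-}2.$$
Then $X(\nu^+)-X(\nu^-)=(\Gamma-\beta I)(X(e^+)-X(e^-))/(1+\beta)$. Consequently,
$$X(\nu^\pm)=X(\nu^0)\pm\begin{pmatrix}\omega x/2\\0\end{pmatrix},\qquad\omega=\frac{\gamma-\beta}{1+\beta}\ne0.\tag{13}$$

Let $C_0$ be the space of continuous functions on $\mathbf R$ that vanish at infinity, with the uniform norm. First we realize arbitrary shapes at a very small amplitude.

*Lemma 5:* Every $\phi\in C_0$ is a uniform limit of functions $\tilde\phi$ such that $c\tilde\phi\in\mathcal F$ for all sufficiently small rational $c>0$.

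*Proof:* Let $o^+$ be a state where action 1 has rational reward $b$ and leads to $\nu^+$, while the other actions have zero reward and lead to $\nu^-$. Let $o^-$ be a delay to $\nu^-$. By (13), this gadget realizes $\psi(b+\gamma\omega x)$, where
$$\psi(t)=\frac{te^t}{e^t+m-1}.$$

It suffices to show that the rational translates of $k(t)=\psi(t+1)-2\psi(t)+\psi(t-1)$ span a dense subspace of $C_0$. We use the Fourier argument familiar from universal approximation [19]. The function $k$ decays exponentially and has integral one, so its Fourier transform is analytic with isolated real zeros.

Suppose that a finite signed measure annihilates the rational translates of $k$. By continuity, it annihilates all translates. Its Fourier transform then vanishes on a dense set, so the measure is zero. The Hahn–Banach theorem gives density. ■

Next we build an amplifier. This is the only step that uses $\kappa>\kappa_c$.

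*Lemma 6:* There is a smooth $G\in\mathcal F$ with $G(0)=0$ and $G'(0)>1$.

*Proof:* Choose a trial for $(\lambda\beta,\lambda\gamma)$ with
$$\tfrac12(1-\lambda)|\omega|\sum_{t=0}^n\mathbf E|g_t|>1.$$
Its terminal values are at most $\tau_{\lambda\beta}\log m<\bar h$. After adding a small constant, which changes no $z_t$, we may assume that they lie in $(0,\bar h)$.

Unroll the trial into its tree of histories. A node $v$ at depth $t$ determines $g_t$. Associate with it the distribution
$$[v]=\lambda v+(1-\lambda)\nu^{\pm},$$
where the sign is $+$ if $g_t\ge0$ and $-$ otherwise. Replace every transition into $v$ by a transition into $[v]$, and set $o^+=[\text{root}]$.

Make each leaf a sink, with rewards chosen so that its entropy value is the prescribed $h_n$. Choose the other rewards from the leaves upward, so that the policies are those of the trial when $x=0$ and $X(\nu^0)=0$. The choice $R=\log\pi_t-P(\gamma u+\beta h)$, evaluated at that input, does this. As in Lemma 4, the variables $z_t$ at that input are those of the trial.

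By Fact 3 and induction, changing $X(\nu^0)$ shifts all nodes of a given depth by the same vector and changes no policy. Hence
$$u(o^+)=G_0(x)+\ell(X(\nu^0)),$$
where $G_0$ is smooth and $\ell$ is linear. Let $o^-$ be the output of a second copy of the tree in which $\nu^0$ replaces both $\nu^+$ and $\nu^-$. Then $u(o^-)=G_0(0)+\ell(X(\nu^0))$, so the gadget realizes $G=G_0-G_0(0)$.

The matrix $\lambda B(z)$ for $(\beta,\gamma)$ is the matrix $B(z)$ for $(\lambda\beta,\lambda\gamma)$. Lemma 1, equation (13), and our choice of signs therefore give
$$G'(0)=\tfrac12(1-\lambda)\,\omega\sum_{t=0}^n\mathbf E|g_t|.$$
Exchange the outputs if $\omega<0$. Finally, with the signs held fixed, $G'(0)$ is continuous in the rewards and in the transition probabilities of the original tree. We can thus make these rational, identically in both copies, while keeping $G'(0)>1$. ■

*Lemma 7:* There is $\eta>0$ such that every $\phi\in C_0$ with $|\phi|\le\eta$ is uniformly within $\eta/20$ of a function in $\mathcal F$.

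*Proof:* Let $\Lambda=G'(0)$, and choose $C>0$ such that $|G(y)-\Lambda y|\le Cy^2$ for $|y|\le1$. Put $C'=4C/(\Lambda-1)$. As in the classical linearization at a repelling fixed point, the iterates of $G$ satisfy
$$|G^k(\Lambda^{-k}y)-y|\le C'y^2\qquad\text{for all }k\text{ and all }|y|\le\min\{1/2,\,1/C'\}.\tag{14}$$
Indeed, put $y_j=\Lambda^{k-j}G^j(\Lambda^{-k}y)$. While $|y_j|\le2|y|$, we have $|y_{j+1}-y_j|\le4C\Lambda^{j-k-1}y^2$. These bounds sum over $j<k$ to at most $C'y^2\le|y|$, so induction proves (14).

Choose $\eta\le1/4$ with $4C'\eta\le1/40$. By Lemma 5, take $\tilde\phi$ within $\eta/80$ of $\phi$. For large $k$, there is a rational $c$ close to $\Lambda^{-k}$ such that $c\tilde\phi\in\mathcal F$ and $\Lambda^kc\tilde\phi$ is within $\eta/40$ of $\phi$. By (14), the function $G^k\circ(c\tilde\phi)\in\mathcal F$ is within $\eta/40+4C'\eta^2\le\eta/20$ of $\phi$. ■

### C. Problem Instances

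*Proof of Theorem 3(b):* The map $\Phi_R$ sends a product of simplices to itself. It can be evaluated to any number of bits in polynomial time, and it has the Hölder bound noted in Theorem 4. Finding an approximate fixed point of such a map is in PPAD [20], [21].

For hardness, fix compactly supported continuous functions $\phi_0,\phi_1,\phi_2:\mathbf R\to[0,1]$ with the values in Table I.

TABLE I. GATE FUNCTIONS

| Function | Use | Equals 0 on | Equals 1 on |
|---|---|---|---|
| $\phi_0$ | NOR | $[0.4,1.1]$ | $[-0.1,0.1]$ |
| $\phi_1$ | first PURIFY output | $[-0.1,0.1]$ | $[0.5,1.1]$ |
| $\phi_2$ | second PURIFY output | $[-0.1,0.5]$ | $[0.9,1.1]$ |

Lemma 7 provides three gadgets that realize $x\mapsto\eta\phi_i(x/(\gamma\eta))$ within $\eta/20$. They depend only on $\beta,\gamma,m$.

Given a Pure-Circuit instance, create for each node $v$ a copy of the appropriate gadget and two delays $v^\pm$ to its outputs. For an output of a PURIFY gate with input $w$, replace the terminals by $w^\pm$. For the output of a NOR gate with inputs $w_1,w_2$, replace them by the mixtures $(w_1^\pm+w_2^\pm)/2$. The resulting MDP has linearly many states and bounded rewards.

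Let $\pi$ be $\epsilon$-consistent, let $X=(u^\pi,h^\pi)$, and define
$$y_v=\frac{u^\pi(v^+)-u^\pi(v^-)}{\gamma\eta}.$$
The entries of $X$ are bounded by a constant, and $\pi_X=\Phi_R(\pi)$. Using $\pi$ in place of $\pi_X$ in (6) returns $X$ exactly. Hence $\|TX-X\|_\infty\to0$ as $\epsilon\to0$, uniformly over all circuits.

At a sink, $T$ is an affine contraction, so $X$ is close to the exact value there. The rest of each gadget is acyclic and of constant size. By uniform continuity, $X$ is close throughout the gadget to the exact evaluation from its actual terminal values. For a sufficiently small constant $\epsilon$, every node thus satisfies
$$|y_v-\phi_i(y_{\rm in})|\le0.1,$$
where $y_{\rm in}$ is $y_w$ or $(y_{w_1}+y_{w_2})/2$. In particular, every $y_v$ lies in $[-0.1,1.1]$.

Assign $0$ to $v$ if $y_v\le0.1$, assign $1$ if $y_v\ge0.9$, and assign $\bot$ otherwise. At a NOR gate, $y_{\rm in}\le0.1$ if both inputs are $0$, and $y_{\rm in}\ge0.4$ if either is $1$. So the gate is satisfied. A PURIFY gate copies inputs $0$ and $1$ to both outputs. Its first output is $1$ when $y_{\rm in}\ge0.5$, and its second output is $0$ when $y_{\rm in}\le0.5$. So it is also satisfied, and Fact 2 gives PPAD-hardness.

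For non-uniqueness, take one gadget for $\phi_1$ and replace its terminals by its own delays $v^\pm$. Exact evaluation defines a continuous map on $(X(v^+),X(v^-))$. For large $M$, this map preserves the box $|u|\le M$, $0\le h\le\bar h$. It also preserves the two disjoint, nonempty, compact convex parts of this box where $|y_v|\le0.1$ and where $|y_v-1|\le0.1$. Brouwer's theorem gives a fixed point in each, and hence two consistent policies. ■

*Proof of Theorem 3(c):* In the circuit MDP, let the single feature be $f=R$. Add a sink $s^*$ with $f(s^*,1)=1$ and $f(s^*,a)=0$ for $a\ne1$. For a small rational constant $\iota>0$, start at $s^*$ with probability $1-\iota$, and otherwise at a uniformly random circuit state.

Let $\hat f$ be the feature expectation of a positive rational policy whose probability of action 1 at $s^*$ is within $\iota$ of $e/(e+m-1)$. This number is computable in polynomial time, and Slater's condition holds.

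Suppose that $\pi$ is $\iota$-consistent for $\theta f$ and that $|\bar f_\pi-\hat f|\le\iota$. The circuit contributes only $O(\iota)$ to any feature expectation, so
$$\pi(1|s^*)=\frac e{e+m-1}+O(\iota).$$
Consistency at $s^*$ puts this probability within $\iota$ of $e^\theta/(e^\theta+m-1)$. Hence $\theta=1+O(\iota)$.

For fixed $\pi$, the function $Q^\pi$ is affine in $\theta$ with bounded slope. So $\pi$ is $O(\iota)$-consistent for $R$. All implied constants are independent of the circuit. For small enough $\iota$, the policy therefore yields a Pure-Circuit solution as in part (b). ■

## VII. Conclusions

Equality of the two discount factors in MDCE IRL is close to necessary if policies are to be both stationary and efficiently computable in every MDP. The best stationary policy is hard to approximate under any mismatch. Consistent soft Bellman policies tolerate a mismatch exactly as long as the susceptibility stays finite, apart possibly from the critical point itself. This allows the effective horizons to differ by a number of steps of order $1/\log m$. Below the threshold, soft value iteration with separate reward and entropy values converges. Above it, a single decision maker's policy can encode any problem in PPAD, and the inverse problem is hard with one feature.

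These are worst-case results, and we have not estimated the constant accuracy in the hardness theorem. We have not determined the complexity at $\kappa=\kappa_c$, the exact value of $\kappa_c$, or whether the inverse problem with many features is tractable throughout the region $\kappa<\kappa_c$.
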